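\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\Com}{\mathsf{Com}}
\newcommand{\KL}{\mathrm{KL}}

\title{Auditing Black-Box Secure Aggregation against Adaptive Poisoning:\\
An Exponential Gap between Differential and Statistical Secrecy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secure aggregation hides every client's vector, and so it also hides a poisoned one. The usual dimension-free defenses need cryptographic proofs about the whole vector, or servers that are trusted for integrity. We show that an ideal aggregator, used as a black box, can be audited with neither. Given public randomness and an authenticated bulletin board, each client aggregates logarithmically many extra integers and later posts as many. For inputs of norm at most $1$, the auditor is unlikely to accept a sum whose Euclidean error exceeds $\tilde O(m/\eps)$, where $m$ is the number of corrupted clients. This holds in every dimension, even if the server is malicious and unbounded. Besides the sum, only the output of an $(\eps,\delta)$-private local randomizer is revealed. Cheating is detected but not corrected.

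We then prove that this relaxation, a form of Talwar's differential secrecy, is what makes the audit cheap. Consider, in the same model, an unbounded adversary that controls the server and may corrupt a client after seeing its message. To sum $n$ bits with influence $O(\log n)$ per corrupted client, $O(\log^2 n)$ bits per client suffice with differential secrecy. With statistical secrecy, $\Omega(n/\log^2 n)$ bits are necessary, for any number of rounds. A statistically secret protocol for $m\le n/7$ corruptions, with overhead $\tilde O(m)$, shows that our lower bound is nearly tight when $m=\Theta(n)$.
\end{abstract}

\section{Introduction}

We study private summation of $n$ vectors of norm at most $1$, one per client, when some participants try to distort the result. Many protocols reveal the sum and nothing else, using a single server~\cite{Bonawitz}, several servers~\cite{Prio}, or anonymous messages~\cite{IKOS}. Without further checks, one client can move the output anywhere.

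Talwar~\cite{Talwar} gave a very light defense for the case of several servers. The servers jointly compute a noisy random projection of each secret-shared vector and reject the vector if the projection is long. The projections leak a differentially private amount of information, a relaxation that he calls \emph{differential secrecy}. His method needs servers that hold shares of the individual vectors, and its integrity guarantee needs all of them to be honest. He adopts this setting because the other aggregation protocols appear costly to protect. He also asks where else differential secrecy can save resources.

In this work we show that the defense needs neither individual shares nor an honest server. An aggregator that only outputs sums is enough. Each client submits its vector $x_i$ together with a short Gaussian mask $r_i$, and the server announces the two sums $y$ and $R$. Only then is a public random matrix $W$ drawn. Each client posts $Wx_i+r_i$ in the clear. Anyone can now check that the posts are short and that they add up to $Wy+R$.

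No client is committed to its input here, and a cheater may choose its post after seeing $W$. But the \emph{totals} were fixed before $W$, and the honest posts account exactly for the honest part of them. What is left over must be absorbed by the cheaters' posts, which are short. It follows that a malicious server and $m$ clients can shift an accepted sum by only $\tilde O(m/\eps)$, whatever the dimension. The posts are the only additional leakage, and they are locally $(\eps,\delta)$-private however many other clients collude.

Our second result shows that the leakage cannot be removed cheaply. Let the adversary be unbounded, control the server, and choose whom to corrupt after seeing each post. Suppose that a protocol in our model limits the influence of each of $m\le n/(4\rho)$ corrupted clients to $\rho$, and that its secrecy parameters satisfy $\eps+2\sqrt\delta\le 1/(32\rho)$. We prove that every client must then send $\Omega(m^2/n)$ bits through the aggregator, even for one-bit inputs. The number of rounds and the length of the posts are unrestricted. This separates differential from statistical secrecy exponentially, for a task whose output is the exact sum. It also shows that, for $\delta\le\eps^2$, the factor $1/\eps$ is unavoidable below this amount of communication.

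Finally, we show what more communication buys. From the aggregator we build a perfectly hiding commitment, and from it a statistically secret audit for $m\le n/7$ corruptions with overhead $\tilde O(m/\gamma^2)$. It limits a corrupted client to $1+O(\gamma)$ times the influence that it has by changing its input legitimately. The same argument reduces cryptographic norm validation, when aborting is acceptable, from dimension $d$ to dimension $\tilde O(1/\gamma^2)$.

Our protocols need an unbiased random beacon and at least one more message from each client. Unlike the protocol of~\cite{Talwar}, they reject a poisoned sum and do not remove the cheaters. With a malicious server, the option to abort cannot be avoided. It would be interesting to recover from attacks at similar cost when the server is honest. Our lower bound uses adaptive corruptions in an essential way, and we leave open both the static case and the gap between $m^2/n$ and $m$.

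\section{Related Work}

The closest work is~\cite{Talwar}, from which we take the privacy analysis of noisy random projections. Prio~\cite{Prio} and PINE~\cite{PINE} validate secret-shared inputs exactly, again assuming honest servers for integrity. Integrity against malicious servers is known when fewer than a third of them are corrupt~\cite{SCIF}, or under computational assumptions~\cite{VerifyNet,TAPAS}.

With one server, RoFL~\cite{RoFL}, ACORN~\cite{ACORN} and Armadillo~\cite{Armadillo} have each client commit to its vector and prove a norm bound. RoFL and one version of ACORN abort on cheating, as we do, while the other version and Armadillo recover. RiseFL~\cite{RiseFL} proves the bound for a random projection, but still commits to all $d$ coordinates. RADAR~\cite{RADAR} also draws projections after the submissions are fixed, and extracts each client's projection with the help of a second party. Poisoning in the shuffle model is studied in~\cite{Asi,Wang}. A response of the form $Wx+r$ is standard in lattice-based approximate range proofs~\cite{BL,GHL}, where $x$ and $r$ lie in a cryptographic commitment. Our observation is that the announced sums can take the place of all these commitments.

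Beimel, Nissim and Omri~\cite{BNO} showed that differentially private leakage saves messages in summation when an error of order $\sqrt n$ is allowed. We formulate secrecy through a leakage mechanism, as in~\cite{MG}. Cheu, Smith and Ullman~\cite{CSU} showed that $m$ clients can shift a non-interactive locally private sum by $\Omega(m/\eps)$. Our lower bound establishes this effect, against a stronger adversary, for interactive protocols that have an aggregator. The attack is related to Marton's coupling~\cite{Marton} and to adaptive attacks on coin flipping~\cite{GKP,EMM,HK}. In the terminology of~\cite{GKP}, our adversary is strongly adaptive.

\section{Definitions}
\label{sec:defs}

Client $i\in[n]$ holds $x_i\in\Z^d$ with Euclidean norm $\|x_i\|\le B$, where the positive integer $B$ is the fixed-point scale. It also has a random tape, and the tapes are independent. A protocol builds a public transcript by a fixed finite schedule of steps. Each step appends a symbol from a finite alphabet and is of one of three kinds.
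\begin{description}
\item[Aggregate:] Every client submits an element of a finite abelian group. The server learns the sum and announces it.
\item[Post:] One client writes a message on an authenticated bulletin board.
\item[Beacon:] A fresh uniformly random string is published.
\end{description}
The submissions and posts \emph{prescribed} for a client are functions of its input, its tape and the transcript so far. At the end, an \emph{auditor} reads the transcript and either rejects or outputs a vector. If the server is trusted to follow the protocol, it can also serve as the board, the beacon and the auditor.

The \emph{aggregated length} $\ell$ is the sum of $\log_2|G|$ over the groups $G$ used in the Aggregate steps, so every client sends at least $\ell$ bits. The \emph{overhead} is the number of bits that a client submits or posts in addition to $x_i \bmod (2nB+1)$. All moduli in our protocols are odd, and a residue is read as the integer of least absolute value. The notation $\tilde O$ hides polylogarithmic factors in the parameters.

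\medskip\noindent{\bf Attack Models}: The adversary against integrity is computationally unbounded and knows all inputs and tapes. In an Aggregate step it announces whatever it likes, which covers both bad submissions and a lying server. In a Post step it sees the prescribed post and may replace or suppress it. It cannot predict or bias the beacon. We write $C$ for the set of clients with a replaced or suppressed post.

For secrecy we treat the aggregator as ideal and fix a set $H$ of honest clients. The \emph{view} of the other parties consists of the beacon values, the posts of $H$, and the sum of the submissions of $H$ in each Aggregate step. In our protocols clients ignore the announcements and each other's posts. The distribution of the view is therefore the same whatever the adversary does.

\begin{definition}[Completeness]
A protocol is $(1-\beta)$-complete if, when everyone is honest, the auditor outputs $\sum_i x_i$ with probability at least $1-\beta$.
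\end{definition}

\begin{definition}[Soundness]
A protocol is $(\rho,m,\beta)$-sound if, for all inputs and adversaries, the probability that $|C|\le m$ and the auditor outputs $y$ with $\|y-\sum_i x_i\|>\rho B|C|$ is at most $\beta$.
\end{definition}

A client can legitimately replace $x_i$ by $-x_i$, so the ideal value of $\rho$ is $2$. A coalition fixed in advance can be assigned the inputs $0$, and the definition then compares $y$ with the sum of the honest inputs.

Distributions $P$ and $Q$ are \emph{$(\eps,\delta)$-close} if $P(E)\le e^\eps Q(E)+\delta$ and $Q(E)\le e^\eps P(E)+\delta$ for all events $E$. A mechanism is $(\eps,\delta)$-differentially private if replacing one client's input gives $(\eps,\delta)$-close outputs.

\begin{definition}[Secrecy]
A protocol is \emph{$(\eps,\delta)$-differentially secret} if, for every $H$, the view can be sampled from $\sum_{i\in H}x_i$ and the output of an $(\eps,\delta)$-differentially private mechanism applied to $(x_i)_{i\in H}$. It is \emph{$\delta$-statistically secret for $H$} if any two inputs with the same $\sum_{i\in H}x_i$ give views within total variation distance $\delta$.
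\end{definition}

Our lower bound needs only a much weaker property.

\begin{definition}[Swap secrecy]
A protocol is \emph{$(\eps,\delta)$-swap secret} if, when everyone is honest, exchanging the inputs of two clients gives $(\eps,\delta)$-close transcripts.
\end{definition}

Statistical secrecy for $H=[n]$ implies $(0,\delta)$-swap secrecy. Differential secrecy implies $(2\eps,(1+e^\eps)\delta)$-swap secrecy.

\section{Preliminaries}

We use the Gaussian mechanism in the following form~\cite[Theorem A.1]{DR}.

\begin{lemma}\label{lem:gauss}
Let $\eps,\delta\in(0,1)$ and $u,v\in\R^k$. If $\sigma\ge 2\|u-v\|\sqrt{\ln(2/\delta)}/\eps$, then $\normal(u,\sigma^2I_k)$ and $\normal(v,\sigma^2I_k)$ are $(\eps,\delta)$-close.
\end{lemma}

We also need three facts about random sign matrices. The second says that no offset fixed in advance can cancel a projection.

\begin{lemma}\label{lem:proj}
Let $W$ be uniform in $\{\pm1\}^{k\times d}$, and fix $x\in\R^d$ and $\Gamma\in\R^k$.
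\begin{enumerate}
\item[(a)] $\Pr[\|Wx\|>2\sqrt k\,\|x\|]\le e^{-k/2}$. Likewise $\Pr[\|g\|>2\sqrt k]\le e^{-k/2}$ for $g\sim\normal(0,I_k)$.
\item[(b)] $\Pr[\|Wx+\Gamma\|<\sqrt k\,\|x\|/7]\le e^{-k/43}$.
\item[(c)] For $0<\gamma\le\frac12$, we have $\Pr\big[\,|\|Wx\|^2-k\|x\|^2|>\gamma k\|x\|^2\big]\le 2e^{-k\gamma^2/6}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $\|x\|=1$. A coordinate $Z$ of $Wx$ or of $g$ satisfies $\E e^{\lambda Z}\le e^{\lambda^2/2}$. Averaging over $\lambda\sim\normal(0,\frac12)$ gives $\E e^{Z^2/4}\le\sqrt2$. Markov's inequality bounds the probabilities in (a) by $2^{k/2}e^{-k}\le e^{-k/2}$.

For (b), let $Z=(Wx)_j+\Gamma_j$. Then $\E Z^2=1+\Gamma_j^2$ and $\E Z^4\le 3+6\Gamma_j^2+\Gamma_j^4\le3(\E Z^2)^2$. The Paley--Zygmund inequality gives $\Pr[Z^2\ge\frac14]\ge\frac3{16}$. By a Chernoff bound, at least $3k/32$ coordinates satisfy $Z^2\ge\frac14$, except with probability $e^{-3k/128}\le e^{-k/43}$. The squared norm is then at least $3k/128>k/49$.

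Part (c) is the Johnson--Lindenstrauss bound of Achlioptas~\cite{Ach}, which bounds each tail by $\exp(-k(\gamma^2/4-\gamma^3/6))$.
\end{proof}

For distributions on a finite set, let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ be the Hellinger distance. It is a metric, and $h(P,Q)^2=2-2\sum\sqrt{PQ}\le\KL(P\|Q)$, with natural logarithms.

\begin{lemma}\label{lem:hell}
If $P$ and $Q$ are $(\eps,\delta)$-close, then $\sqrt2\,h(P,Q)\le\eps+2\sqrt\delta$.
\end{lemma}
\begin{proof}
At a point where $P\ge Q$, let $P'=\min(P,e^\eps Q)$. The function $p\mapsto(\sqrt p-\sqrt Q)^2$ has slope at most $1$, so
\[
(\sqrt P-\sqrt Q)^2\le(\sqrt{P'}-\sqrt Q)^2+(P-P')\le \tfrac{\eps^2}{4}P+(P-P').
\]
By closeness, these terms sum to at most $\eps^2/4+\delta$. The points where $P<Q$ are symmetric. Hence $2h(P,Q)^2\le\eps^2+4\delta$.
\end{proof}

\section{Warm-up: Auditing a Sum of Numbers}

Let $d=B=1$, and suppose that the server has announced $y$. A first idea is for client $i$ to post $x_i+r_i$, where $r_i$ is noise of magnitude about $1/\eps$. The auditor can compare the total of the posts with $y$, but only to accuracy about $\sqrt n/\eps$. This is adequate against coalitions of more than $\sqrt n$ clients. However, it lets a single client do as much harm as $\sqrt n$ of them.

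The uncertainty disappears if the masks $r_i$ are aggregated too, with announced sum $R$, since the posts must then add up to exactly $y+R$. Now a cheater can add $\Delta$ to $y$ and subtract it from $R$. To stop this, draw a random sign $w$ after the announcements, and ask for $z_i=wx_i+r_i$. The auditor checks that $|z_i|\le\tau$ for all $i$ and that $\sum_i z_i=wy+R$.

Suppose that the prescribed posts are all bounded by $\tau$, and let $\Delta$ and $\Gamma$ be the errors in $y$ and $R$. Acceptance forces $|w\Delta+\Gamma|\le2\tau|C|$. For one of the two signs, $|w\Delta+\Gamma|\ge|\Delta|$. So with probability at least one half, the adversary is caught unless $|\Delta|\le2\tau|C|$.

\section{A Differentially Secret Audit for Vectors}
\label{sec:audit}

Replacing the sign by a sign matrix handles vectors and reduces the error probability at the same time. Given $\eps,\delta,\beta\in(0,1)$, set
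\[
k=\Big\lceil43\ln\frac{4n}{\beta\delta}\Big\rceil,\qquad
\sigma=\frac{8B\sqrt{k\ln(4/\delta)}}{\eps},\qquad
\tau=3\sigma\sqrt k,
\]
and let $q$ be the least odd integer above $2n\tau$. We have not optimized the constants.

\begin{algo}[Audit with differential secrecy]\label{alg:audit}\mbox{}
\begin{enumerate}
\item Client $i$ draws $g_i\sim\normal(0,\sigma^2I_k)$ and rounds it to the nearest $r_i\in\Z^k$. It submits $x_i\bmod(2nB+1)$ and $r_i\bmod q$. The server announces the sums $y$ and $R$.
\item The beacon publishes a uniform $W\in\{\pm1\}^{k\times d}$.
\item Client $i$ posts $z_i=Wx_i+r_i$, reduced modulo $q$.
\item Let $\tilde z_i$ denote what appears on the board, and let $J$ be the set of clients whose post is present and has norm at most $\tau$. The auditor outputs $y$ if
\begin{equation}\label{eq:test}
\Big\|Wy+R-\sum_{i\in J}\tilde z_i\Big\|\le\tau\,(n-|J|),
\end{equation}
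computed over the integers, and rejects otherwise.
\end{enumerate}
\end{algo}

The overhead is $O(k\log q)$ bits, which does not depend on $d$ for a given $B$. The right side of~\eqref{eq:test} allows for clients that go offline after Step 1.

\begin{theorem}[Completeness]\label{thm:complete}
Algorithm~\ref{alg:audit} is $(1-\beta)$-complete. This remains true if any set of clients omits Step 3.
\end{theorem}
\begin{proof}
Let $\mathcal G$ be the event that $\|Wx_i\|\le2B\sqrt k$ and $\|g_i\|\le2\sigma\sqrt k$ for all $i$. By Lemma~\ref{lem:proj}(a), it fails with probability at most $2ne^{-k/2}\le\beta/2$. On $\mathcal G$, both $\|r_i\|$ and $\|z_i\|$ are at most $(2B+2\sigma+\frac12)\sqrt k\le\tau$, so no modular reduction has any effect. The vector in~\eqref{eq:test} then equals $\sum_{i\notin J}z_i$, and the test passes.
\end{proof}

\begin{theorem}[Soundness]\label{thm:sound}
Algorithm~\ref{alg:audit} is $(\rho,n,\beta)$-sound for
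\[
\rho=\frac{42\sigma}{B}=O\Big(\frac1\eps\sqrt{\log\frac{2n}{\beta\delta}\,\log\frac2\delta}\Big).
\]
Here clients that omit Step 3 are counted in $C$.
\end{theorem}
\begin{proof}
Let $\Delta=y-\sum_ix_i$ and $\Gamma=R-\sum_ir_i$ over the integers. Both are fixed before $W$ is drawn. By Lemma~\ref{lem:proj}(b), except with probability $\beta$, the event $\mathcal G$ holds and $\|W\Delta+\Gamma\|\ge\sqrt k\,\|\Delta\|/7$. Assume this, and suppose that the auditor accepts. Every client outside $C$ lies in $J$ and has $\tilde z_i=z_i$. Therefore
\[
W\Delta+\Gamma=Wy+R-\sum_iz_i
=\Big(Wy+R-\sum_{i\in J}\tilde z_i\Big)-\sum_{i\in C\setminus J}z_i+\sum_{i\in C\cap J}(\tilde z_i-z_i).
\]
The three terms have norms at most $\tau|C\setminus J|$, $\tau|C\setminus J|$ and $2\tau|C\cap J|$. Thus $\sqrt k\,\|\Delta\|/7\le2\tau|C|$, which gives $\|\Delta\|\le42\sigma|C|$.
\end{proof}

The protocol does not need to know a bound on $|C|$. In particular, a server that tampers with no posts cannot change the sum at all, except with probability $\beta$.

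\begin{theorem}[Secrecy]\label{thm:secret}
Algorithm~\ref{alg:audit} is $(\eps,\delta)$-differentially secret.
\end{theorem}
\begin{proof}
Fix $H$, and consider the mechanism that outputs $(W,(z_i)_{i\in H})$. Since
\[
\sum_{i\in H}r_i=\sum_{i\in H}z_i-W\sum_{i\in H}x_i,
\]
the view is a function of this output and of $\sum_{i\in H}x_i$.

The privacy of the mechanism follows as in~\cite{Talwar}. Replace $x_i$ by $x_i'$. Except with probability $e^{-k/2}\le\delta/2$, we have $\|W(x_i-x_i')\|\le4B\sqrt k$. For such a $W$, Lemma~\ref{lem:gauss} shows that $Wx_i+g_i$ and $Wx_i'+g_i$ are $(\eps,\delta/2)$-close. As $Wx_i$ is integral, $z_i$ is the rounding of $Wx_i+g_i$. Given $W$, the other $z_j$ are independent of $z_i$ and do not depend on $x_i$. Averaging over $W$ proves the claim.
\end{proof}

\section{The Cost of Statistical Secrecy}
\label{sec:lower}

We now consider an arbitrary protocol in the model of Section~\ref{sec:defs}, with $d=B=1$. For $x\in\{0,1\}^n$, let $P_x$ be the distribution of the honest transcript. We show that if little is aggregated and little is leaked, then a few corruptions suffice to forge an entire execution.

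\begin{theorem}[Forging a transcript]\label{thm:forge}
Suppose that a protocol is $(\eps,\delta)$-swap secret and has aggregated length $\ell$. Let $\eta=\eps+2\sqrt\delta$. For every positive integer $K\le n/2$, there are an input $x$ with $K$ ones and an adversary with the following property. When all true inputs are $0$, the transcript has distribution exactly $P_x$, and
\[
\E|C|\le4\eta K+9\sqrt{n\ell}.
\]
\end{theorem}

We first describe how a client behaves in isolation. For a transcript prefix $\pi$ and a bit $b$, let $w_{i,b}(\pi)$ be the probability, over the tape of client $i$, that each of its posts in $\pi$ is the one prescribed by input $b$ and the preceding part of $\pi$. When client $i$ is next to post, let
\[
\kappa_{i,b}(a\mid\pi)=w_{i,b}(\pi a)/w_{i,b}(\pi).
\]
The product of these factors over the posts of $i$ in $\pi$ is $w_{i,b}(\pi)$. Here and below, a conditional distribution given an event of probability zero is fixed arbitrarily.

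Let $Q^b_{x,i}$ be the distribution on transcripts that draws the posts of client $i$ from $\kappa_{i,b}(\cdot\mid\pi)$ and every other symbol from $P_x(\cdot\mid\pi)$. Even for $b=x_i$ it can differ from $P_x$, because the announced sums carry information about the client's tape. Put
\[
h_i(x)=h(P_x,Q^0_{x,i}).
\]
This measures how poorly an honest client with input $0$ fits into an execution on $x$. The next two lemmas bound it, first for $x_i=0$ and then for $x_i=1$.

\begin{lemma}\label{lem:info}
For every $x$, we have $\sum_{i:x_i=0}h_i(x)\le\sqrt{n\ell\ln2}$.
\end{lemma}
\begin{proof}
For a full transcript $\pi$ in the support of $P_x$, the chain rule gives $P_x(\pi)=c(\pi)\,s(\pi)\prod_if_i(\pi)$. Here $c$, $s$ and $f_i$ are the products of the conditional probabilities of the beacon values, the announced sums, and the posts of client $i$. For $\pi$ to occur, the beacon must take the values in $\pi$, and each tape must be consistent with its client's posts in $\pi$. These events are independent, so $P_x(\pi)\le c(\pi)\prod_iw_{i,x_i}(\pi)$. Hence
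\[
\sum_i\ln\frac{f_i(\pi)}{w_{i,x_i}(\pi)}\le\ln\frac1{s(\pi)}.
\]
Take expectations under $P_x$. The left side becomes $\sum_i\KL(P_x\|Q^{x_i}_{x,i})$. The right side becomes the sum of the conditional entropies of the announcements, which is at most $\ell\ln2$. All the divergences are nonnegative, so $\sum_{i:x_i=0}h_i(x)^2\le\ell\ln2$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:swap}
If $x'$ is obtained from $x$ by exchanging two inputs, then $h_i(x)\le\eta+\sqrt2\,h_i(x')$ for every $i$.
\end{lemma}
\begin{proof}
We use the Pythagorean inequality of Bar-Yossef, Jayram, Kumar and Sivakumar~\cite{BJKS}, and include its short proof. Write $P_x=fg$, where $f$ collects the conditional probabilities of the posts of $i$, and $g$ collects those of all other symbols. Write $P_{x'}=f'g'$ in the same way, and let $w=w_{i,0}$. Then $Q^0_{x,i}=wg$ and $Q^0_{x',i}=wg'$. The product $fg'$ is also a distribution on transcripts. Since $g+g'\ge2\sqrt{gg'}$,
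\[
\sum\sqrt{fg\cdot wg}+\sum\sqrt{fg'\cdot wg'}\ \ge\ 2\sum\sqrt{fg\cdot wg'}.
\]
The second sum is at most $1$. Rearranging gives $h_i(x)^2\le2h(P_x,Q^0_{x',i})^2$. By the triangle inequality, $h_i(x)\le\sqrt2\,h(P_x,P_{x'})+\sqrt2\,h_i(x')$. Now apply Lemma~\ref{lem:hell}.
\end{proof}

It remains to turn these distances into an attack. Coupling each post separately would lose a factor that grows with the number of rounds. We avoid this loss by letting the executions in which a client is already corrupted make up for those in which it is not.

\begin{lemma}\label{lem:attack}
For every $x$ there is an adversary that, when all true inputs are $0$, produces a transcript with distribution $P_x$ and satisfies $\Pr[i\in C]\le4h_i(x)$ for every $i$.
\end{lemma}
\begin{proof}
Write $P=P_x$ and $\kappa_i=\kappa_{i,0}$. Define numbers $u_i(\pi)\in[0,1]$ on prefixes of positive $P$-probability as follows. Initially $u_i=1$. It changes only when client $i$ posts, by the rule
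\[
P(a\mid\pi)\,u_i(\pi a)=\min\{P(a\mid\pi),\ u_i(\pi)\kappa_i(a\mid\pi)\}.
\]

The adversary keeps a set of \emph{marked} clients, initially empty. In an Aggregate step it announces a sample from $P(\cdot\mid\pi)$. When an unmarked client $i$ is about to post $a$, the adversary lets the post through with probability
\[
\min\Big\{1,\ \frac{P(a\mid\pi)}{u_i(\pi)\kappa_i(a\mid\pi)}\Big\},
\]
and otherwise marks $i$. If $i$ has been marked, now or earlier, its post is replaced by a fresh sample from the distribution proportional to $\big(P(\cdot\mid\pi)-u_i(\pi)\kappa_i(\cdot\mid\pi)\big)_+$. Only marked clients can belong to $C$.

Let the \emph{state} of a client be its tape if it is unmarked, and a special symbol if it is marked. We claim that after each step the prefix $\pi$ is distributed according to $P$, and that given $\pi$:
\begin{itemize}
\item the states of the clients are independent;
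\item client $i$ is unmarked with probability $u_i(\pi)$;
\item the tape of an unmarked client has its prior distribution, conditioned on prescribing its posts in $\pi$.
\end{itemize}
Aggregate and Beacon steps preserve the claim, since they sample from $P(\cdot\mid\pi)$ using only fresh coins. Consider a post by client $i$. Given $\pi$, the probability that $a$ appears and $i$ is still unmarked is $\min\{P(a\mid\pi),u_i(\pi)\kappa_i(a\mid\pi)\}$. The remaining probability is $\sum_a(P(a\mid\pi)-u_i(\pi)\kappa_i(a\mid\pi))_+$. So the probability that $a$ appears with $i$ marked is the corresponding term of this sum. The two cases add up to $P(a\mid\pi)$, and the first makes up a fraction $u_i(\pi a)$ of it. The step uses only the state of client $i$ and fresh coins, and it depends on the tape only through the prescribed post. This proves the claim.

Fix $i$, and write $Q=Q^0_{x,i}$ and $h=h_i(x)$. For $Q(\pi)>0$, let $\mu(\pi)\le1$ be the minimum of $P(\pi')/Q(\pi')$ over all prefixes $\pi'$ of $\pi$, including $\pi$ and the empty one. Then
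\[
P(\pi)u_i(\pi)=Q(\pi)\mu(\pi),
\]
where a product is read as zero if its first factor is zero. This follows by induction. At a post $a$ by client $i$, both sides are multiplied by $\kappa_i(a\mid\pi)$ and then capped at $P(\pi a)$. At any other step, both are multiplied by $P(a\mid\pi)$. Summing over full transcripts shows that $i$ is marked with probability $\E_Q[1-\mu]$.

For $0<t<1$, let $E_t$ be the event that some prefix $\pi'$ has $Q(\pi')>0$ and $P(\pi')\le(1-t)Q(\pi')$. Summing over the shortest such prefixes gives $P(E_t)\le(1-t)Q(E_t)$. Therefore
\[
h\ge\sqrt{Q(E_t)}-\sqrt{P(E_t)}\ge\tfrac t2\sqrt{Q(E_t)},
\]
and
\[
\E_Q[1-\mu]=\int_0^1Q(E_t)\,dt\le\int_0^\infty\min\{1,4h^2/t^2\}\,dt=4h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forge}]
Choose $K$ disjoint pairs of clients. Let the random input $X$ have a one at a uniformly chosen member of each pair, independently, and zeros elsewhere. For a paired client $i$, exchanging the inputs within its pair is a measure-preserving bijection from $\{X_i=1\}$ to $\{X_i=0\}$. So Lemma~\ref{lem:swap} gives
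\[
\E\sum_{i:X_i=1}h_i(X)\le\eta K+\sqrt2\ \E\sum_{i:X_i=0}h_i(X).
\]
By Lemma~\ref{lem:info}, some value $x$ of $X$ satisfies $\sum_ih_i(x)\le\eta K+(1+\sqrt2)\sqrt{n\ell\ln2}$. Apply Lemma~\ref{lem:attack} to this $x$, and note that $4(1+\sqrt2)\sqrt{\ln2}<9$.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\rho\ge1$, and let $m$ be an integer with $1\le m\le n/(4\rho)$. Suppose that a protocol is $\frac34$-complete, $(\rho,m,\frac14)$-sound and $(\eps,\delta)$-swap secret, where $\eps+2\sqrt\delta\le1/(32\rho)$. Then its aggregated length satisfies
\[
\ell\ge\frac{m^2}{1296\,n}.
\]
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:forge} with $K=\lfloor\rho m\rfloor+1\le2\rho m\le n/2$. The true sum is $0$, yet by completeness the auditor outputs $K>\rho m$ with probability at least $\frac34$. Soundness then forces $\Pr[|C|>m]\ge\frac12$. Hence
\[
m/2\le\E|C|\le8\eta\rho m+9\sqrt{n\ell}\le m/4+9\sqrt{n\ell}.\qedhere
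\]
\end{proof}

\begin{corollary}[Separation]\label{cor:sep}
Fix $\eps\in(0,1)$, and let $d=B=1$ and $\beta=\delta=n^{-2}$. There is $\rho=O(\log n)$ for which the following holds. Among protocols that are $(1-\beta)$-complete and $(\rho,n,\beta)$-sound, one is $(\eps,\delta)$-differentially secret and has each client send $O(\log^2n)$ bits. Every one that is $\delta$-statistically secret, even just for $H=[n]$, has each client send $\Omega(n/\log^2n)$ bits.
\end{corollary}
\begin{proof}
The first claim is Theorems~\ref{thm:complete}--\ref{thm:secret}. For the second, use Theorem~\ref{thm:lower} with secrecy parameters $(0,n^{-2})$ and $m=\lfloor n/(4\rho)\rfloor$.
\end{proof}

Theorem~\ref{thm:lower} also explains the slack in Theorem~\ref{thm:sound}. An $(\eps,\delta)$-differentially secret protocol with $\eps\le1$ and $\delta\le\eps^2$ is $(2\eps,4\eps^2)$-swap secret. If it is complete and sound as in Theorem~\ref{thm:lower}, and aggregates fewer than $m^2/(1296n)$ bits, then $\rho>1/(192\eps)$.

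\section{A Statistically Secret Audit}
\label{sec:stat}

We next show that about $m$ aggregated symbols are enough to remove both the leakage and the slack. The tool is a commitment to one vector per client, which the aggregator can compute. It consists of Reed--Solomon syndromes. Let $p>n$ be prime and $t=3m$. If client $i$ holds vectors $w_i$ and $s_i$ of a common length over $\F_p$, define
\[
\Com(w;s)=\Big(\sum_i i^js_i,\ \ \sum_i i^j(w_i+i^ts_i)\Big)_{0\le j<t}.
\]
This map is linear, and each client can submit its own term.

\begin{lemma}\label{lem:com}
Two lists $(w_i,s_i)_i$ that have the same commitment and differ in at most $t$ clients are equal. If $|H|\ge2t$ and the $s_i$ are independent and uniform, then the contribution of $H$ to $\Com(w;s)$ is uniform for every fixed $w$.
\end{lemma}
\begin{proof}
Any $t$ columns of the Vandermonde matrix $(i^j)_{0\le j<t}$ are independent. Applied to the difference of the two lists, this shows first that the $s_i$ agree and then that the $w_i$ agree. The contribution of $H$ is a fixed shift of $(\sum_{i\in H}i^js_i)_{0\le j<2t}$, which is a surjective linear function of $(s_i)_{i\in H}$.
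\end{proof}

We express a norm bound by quadratic equations. Given $0<\gamma\le\frac12$ and $\beta,\delta\in(0,1)$, reset
\[
k=\Big\lceil\frac6{\gamma^2}\ln\frac{8n}{\beta\delta}\Big\rceil,\qquad T=\lfloor(1+\gamma)kB^2\rfloor.
\]
Let $b$ be least with $2^{b-1}>T$, and let $p$ be the least prime above $\max\{(k+1)4^b,\ n(dB+T),\ 4n/\beta\}$. Encode $z\in\Z^k$ with $\|z\|^2\le T$ as a string $v$ of $L=(k+1)b$ bits. The string lists each coordinate of $z$ in two's complement, followed by the slack $T-\|z\|^2$ in binary. Then $z=Dv$ for a fixed integer matrix $D$.

Let $F:\F_p^L\to\F_p^{L+1}$ have the coordinates $v_j(v_j-1)$ for $j\le L$, together with $\sum_j(Dv)_j^2+\mathrm{slack}(v)-T$. On bit strings the last expression has absolute value below $p$. So $F(v)=0$ holds exactly when $v$ is such an encoding. Let $\hat F(v,e)$ be the homogeneous quadratic map with $\hat F(v,1)=F(v)$. For any $a$ and $v$ there are vectors $c$ and $c'$ such that, as polynomials in $e$,
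\begin{equation}\label{eq:quad}
\hat F(a+ev,e)=c+ec'+e^2F(v).
\end{equation}
Testing the leading coefficient at a random $e$ is a standard way to prove quadratic relations on committed values; see for example~\cite{GK}.

\begin{algo}[Audit with statistical secrecy]\label{alg:stat}\mbox{}
\begin{enumerate}
\item Client $i$ submits $x_i\bmod(2nB+1)$, and the server announces $y$. The beacon then publishes a uniform $W\in\{\pm1\}^{k\times d}$.
\item Client $i$ sets $z_i=Wx_i$, or $z_i=0$ if $\|Wx_i\|^2>T$. It encodes $z_i$ as $v_i$, draws uniform $a_i\in\F_p^L$ and $s_i,s_i'\in\F_p^{2L+1}$, and computes $c_i,c_i'$ from~\eqref{eq:quad}. The clients aggregate
\[
A=\Com((a,c);s),\qquad V=\Com((v,c');s'),\qquad R=\sum_iDa_i,
\]
and the server announces these values.
\item The beacon publishes a uniform $e\in\F_p$. Client $i$ posts $(f_i,\phi_i,u_i)=(a_i,c_i,s_i)+e\,(v_i,c_i',s_i')$.
\item The auditor outputs $y$ if all posts are present and, over $\F_p$,
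\begin{enumerate}
\item[(i)] $\Com((f,\phi);u)=A+eV$;
\item[(ii)] $\hat F(f_i,e)=\phi_i$ for every $i$;
\item[(iii)] $\sum_iDf_i=R+eWy$.
\end{enumerate}
Otherwise it rejects.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:stat}
Let $1\le m\le n/7$. Algorithm~\ref{alg:stat} is $(1-\beta)$-complete and $(2+4\gamma,m,\beta)$-sound. It is $\delta$-statistically secret for every $H$ with $|H|\ge6m$, and hence against the server together with any fixed $m$ clients. Its overhead is $O(mkb\log p)=\tilde O(m/\gamma^2)$ bits.
\end{theorem}
\begin{proof}
A client sends $O(tL)$ field elements, which gives the overhead. By Lemma~\ref{lem:proj}(c), we have $z_i=Wx_i$ for all $i$, except with probability $\beta\delta/4$. In that case an honest execution passes all three checks, by linearity and~\eqref{eq:quad}.

\emph{Secrecy.} Condition on $e$ and on a matrix $W$ for which $z_i=Wx_i$ for all $i\in H$. The map $(a_i,s_i,s_i')\mapsto(f_i,u_i,s_i')$ is a bijection, so the triples $(f_i,u_i,s_i')$ are independent and uniform. Fixing the $f_i$ and $u_i$ fixes the $a_i$ and $c_i'$, and leaves the $s_i'$ uniform. By Lemma~\ref{lem:com}, the contribution of $H$ to $V$ is then uniform. Equation (ii) determines each $\phi_i$. Equations (i) and (iii), restricted to $H$, determine the contributions of $H$ to $A$ and $R$ from these values and $\sum_{i\in H}x_i$. So the view is within distance $\delta/4$ of a distribution that depends only on $\sum_{i\in H}x_i$.

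\emph{Soundness.} Fix the tapes and everything announced before $e$. Call a list of posts \emph{winning for $e$} if it passes the checks and differs from the prescribed list in at most $m$ clients. If at most two values of $e$ have a winning list, the adversary succeeds with probability at most $2/p$.

Otherwise, take winning lists for two values of $e$, and let $\Lambda(e)$ be the affine function of $e$ that interpolates them. By linearity, $\Lambda(e)$ satisfies (i) for every $e$. The prescribed list is also affine in $e$, so $\Lambda(e)$ agrees with it outside a fixed set of at most $2m$ clients. Any winning list for $e$ thus differs from $\Lambda(e)$ in at most $3m$ clients, and equals it by Lemma~\ref{lem:com}.

Write the $f_i$ component of $\Lambda(e)$ as $a_i^*+ev_i^*$. Check (ii) holds for three values of $e$, and the $\phi_i$ component is affine in $e$. So~\eqref{eq:quad} gives $F(v_i^*)=0$, which means that $v_i^*$ encodes an integer vector $z_i^*$ with $\|z_i^*\|^2\le T$. Check (iii) holds for two values of $e$, so $\sum_iz_i^*\equiv Wy\pmod p$. As $p>n(dB+T)$, this equality holds over the integers.

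Let $U=\{i:v_i^*\ne v_i\}$, so that $|U|\le2m$. For $i\in U$, the vector $a_i^*+ev_i^*$ equals the prescribed $a_i+ev_i$ for at most one $e$. Thus, except with probability $2m/p\le\beta/2$, acceptance with $|C|\le m$ implies $U\subseteq C$.

Finally, $\Delta=y-\sum_ix_i$ is fixed before $W$. Except with probability $\beta/2$, we have $z_i=Wx_i$ for all $i$ and $\|W\Delta\|^2\ge(1-\gamma)k\|\Delta\|^2$. Then
\begin{equation}\label{eq:final}
\sqrt{(1-\gamma)k}\,\|\Delta\|\le\|W\Delta\|=\Big\|\sum_{i\in U}(z_i^*-z_i)\Big\|\le2|C|B\sqrt{(1+\gamma)k}.
\end{equation}
Since $\sqrt{(1+\gamma)/(1-\gamma)}\le1+2\gamma$, we get $\|\Delta\|\le(2+4\gamma)B|C|$.
\end{proof}

Take $d=B=1$, $\rho=3$, $m=\lfloor n/12\rfloor$ and $\beta=\delta=n^{-2}$. Theorems~\ref{thm:lower} and~\ref{thm:stat} then show that the optimal communication per client under statistical secrecy is $\tilde\Theta(n)$.

\section{Application to Existing Aggregation Protocols}

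Algorithm~\ref{alg:audit} calls the aggregator once, on a vector that is longer by $k$ coordinates, and relies on it only for secrecy. It can therefore be placed on top of single-server aggregation~\cite{Bonawitz}, split-and-mix~\cite{IKOS}, or additive sharing among several servers~\cite{Prio}. In each case secrecy holds under the assumptions that make the underlying protocol reveal only the sum. Soundness needs only the board and the beacon, and it survives a collusion of \emph{all} the servers with any set of clients.

The announced sum is also useful when cryptographic validation is available. It lets that validation run in a dimension that does not depend on $d$.

\begin{corollary}
Let $k$ and $T$ be as in Section~\ref{sec:stat}. Suppose that a second ideal aggregator accepts only vectors in $\Z^k$ of squared norm at most $T$, and either aborts or reveals just their correct sum. Run Step 1 of Algorithm~\ref{alg:stat}, submit the $z_i$ to this aggregator, and accept $y$ if the result is $Wy$. This protocol is $(1-\beta)$-complete and $\delta$-statistically secret for every $H$. It is $(2+4\gamma,n,\beta)$-sound, where $C$ is now the set of clients whose second submission is replaced.
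\end{corollary}
\begin{proof}
Except with probability $\beta\delta/4$, the second sum over $H$ is $W$ times the first. This gives completeness and secrecy. Soundness is~\eqref{eq:final} with $U=C$, where $z_i^*$ is the actual submission of client $i$.
\end{proof}

\subsection{On Noisy Sums}

So far the exact sum has been released. To protect it as well, suppose that in Algorithm~\ref{alg:audit} the aggregator adds integer noise $N$ to $y$ and $N'$ to $R$. We assume that $N$ and $N'$ are hidden from the adversary against secrecy, and are independent of each other, the inputs and the masks. One honest server could supply them, for instance. Let $N'$ be distributed like a mask. Let $N$ make the sum $(\eps_0,\delta_0)$-differentially private, and suppose that $\|N\|\le\nu$ except with probability $\beta$. Enlarge the moduli to accommodate the noise, and add $2\nu\sqrt k+\tau$ to the right side of~\eqref{eq:test}.

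\begin{corollary}
Under these assumptions the whole view is $(\eps_0+2\eps,\delta_0+2\delta)$-differentially private. An honest execution is accepted with probability at least $1-2\beta$. Except with probability $\beta$, the auditor either rejects or outputs $y$ with $\|y-\sum_ix_i\|\le42\sigma|C|+21\sigma+14\nu$.
\end{corollary}
\begin{proof}
Let $S=\sum_{i\in H}x_i$. Given $W$, the view is a function of $S+N$, $(z_i)_{i\in H}$ and $WS-N'$. These three use independent noise, and the last two are private by the argument of Theorem~\ref{thm:secret}. Composition gives the first claim. In an honest execution the vector in~\eqref{eq:test} gains the term $WN+N'$. Its norm is at most $2\nu\sqrt k+\tau$, except with probability $\beta+2e^{-k/2}\le3\beta/2$. Together with the event $\mathcal G$, this gives the second claim. With the larger threshold, the proof of Theorem~\ref{thm:sound} yields $\sqrt k\,\|\Delta\|/7\le2\tau|C|+2\nu\sqrt k+\tau$, which is the third.
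\end{proof}

With rounded Gaussian $N$ and $\eps_0=\eps$, an accepted sum has error $\tilde O(B(\sqrt d+|C|)/\eps)$. Up to logarithmic factors, malicious servers and $\sqrt d$ colluding clients can thus add no more undetected error than the Gaussian mechanism already does.

\end{document}
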